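# Triangle Attention Computes Edge-Move Costs at All Graph Sizes with One Set of Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Pair networks for extremal graph search are trained at one size and reused at others. The existing representation result for this setting shows that a Pairformer can express $C_4$ edge-move costs up to a prescribed order $N$, with widths and weights that depend on $N$. We remove both dependencies. A single two-block Pairformer of hidden width 32 has a logit that, multiplied by $n^3$ and rounded, equals the length-three path count on every graph of every order $n$. The flip cost is obtained with the factor $n^6$. The factor $n^3$ is optimal at every depth and width, and rounding cannot be dropped. We also determine which forbidden-subgraph objectives admit such a network: exactly those whose pattern has hereditary treewidth at most two. For Ramsey construction, the corresponding condition is $r,s\le3$. All results concern the unmodified architecture, including layer normalization, diagonal masking and symmetrization.

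## 1 Introduction

Learned search for extremal graphs alternates a neural generator with local improvement (Charton et al., 2024). Anonymous (2026) use a triangle-attention Pairformer as the generator and observe that its weights remain useful at unseen sizes. Their Proposition 1 motivates this observation. For each $N$, some two-block Pairformer outputs the path counts that govern $C_4$ edge moves on all graphs with at most $N$ vertices.

That construction uses lookup tables, which grow with $N$. As its authors note, it says nothing about their experimental width of 128 or about orders above $N$. Size transfer raises precisely this question: can one fixed network carry out the computation at all orders?

Three operations stand in the way. Softmax divides every sum by a graph-dependent quantity. Layer normalization rescales each pair by a different nonlinear factor. Symmetrization erases the orientation of pairs after each block. We handle the first two by having the first attention pass create signals that decay with $n$, so that later nonlinear errors stay below the spacing of the counts. We handle the third with an identity for products of symmetric matrices.

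Our contributions are:

1. **One network for all orders.** Fixed weights recover the $C_4$ path counts and flip costs on all graphs, within the experimental architecture of Anonymous (2026).
2. **A matching lower bound.** No fixed Pairformer recovers the path count with a scaling factor $o(n^3)$, or without rounding. If unrounded equality is required up to order $N$, one block of hidden width 32 suffices, and only the feedforward width must grow.
3. **A classification of objectives.** Every forbidden-subgraph or Ramsey objective either has its move costs recovered by one network at all orders, or defeats every Pairformer at some fixed order.

## 2 Related Work

**Pair networks.** Triangle attention originates in AlphaFold (Jumper et al., 2021) and was applied to extremal search by Mehrabian et al. (2024). Our closest predecessor is Anonymous (2026). We take from that work the architecture, the path-count identity, the use of the diagonal as an anchor, and the attention bias $(\log2)A_{jk}$. It also proves an obstruction for $R(4,6)$, which Theorem 4 extends to all $(r,s)$. Müller et al. (2024) match the Edge Transformer to the two-dimensional folklore Weisfeiler–Leman test (2-WL), with parameters chosen for a fixed order.

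**Subgraph counts.** A subgraph count is 2-WL invariant exactly when its pattern has hereditary treewidth at most two (Arvind et al., 2020; Neuen, 2024). Lanzinger & Barceló (2024) treat linear combinations, and Zhang et al. (2024) treat edge-level counts. These results describe what a coloring determines, and the negative half of Theorem 4 follows from them. They do not provide a fixed network that outputs the count.

**Uniformity and normalization.** Rosenbluth et al. (2024) study graph attention when one network must serve all sizes. For sequences, Lipschitz bounds limit the effect of a single token (Hahn, 2020; Chiang & Cholak, 2022), and Shaffy et al. (2026) examine counting under layer normalization. Our lower bound combines a Lipschitz estimate with analytic continuation. We also use three classical ideas: finite differences of activations yield monomials (Pinkus, 1999), o-minimality yields finiteness results for networks (Macintyre & Sontag, 1993), and symmetrized products reduce to those with four factors (Cohn, 1954).

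## 3 Size-Uniform Edge-Move Computations

### 3.1 Graph objectives

Let $G$ be a simple graph on $n\ge2$ vertices, with adjacency matrix $A$, degrees $d_i$ and $M=\binom n2$. Write $N_F(G)$ for the number of subgraphs isomorphic to $F$. For a pattern $F$ with at least one edge, and for $r,s\ge2$, consider

$$L_F(G)=(M+1)N_F(G)-|E(G)|,\qquad L_{r,s}(G)=N_{K_r}(G)+N_{K_s}(\overline G).$$

The *flip cost* $\Delta_{ij}$ is the change in the objective when the pair $ij$ is toggled. For $L_F$ it is

$$\Delta^F_{ij}=(1-2A_{ij})\big((M+1)P^F_{ij}-1\big),\tag{1}$$

where $P^F_{ij}$ counts the copies of $F$ in $G+ij$ that use $ij$. For $F=C_4$ this is the number of simple length-three paths from $i$ to $j$:

$$P_{ij}=(A^3)_{ij}-A_{ij}(d_i+d_j-1).\tag{2}$$

A *Pairformer* is the network of Appendix A, evaluated in exact arithmetic. It has $H$ heads of width $d_h$, hidden width $d=Hd_h$ and feedforward width $f$. We write $\ell_{ij}$ for one scalar logit at a pair $i\ne j$.

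### 3.2 One parameter setting for every order

**Theorem 1 (Size-uniform $C_4$ computations).** *Fix $H\ge8$, $d_h\ge4$, $f\ge2$ and $\delta>0$. Each of the following is achieved by a single parameter setting, simultaneously for every $n\ge2$, every graph of order $n$ and every pair $i\neq j$:*

- *(a) $|n^3\ell_{ij}-P_{ij}|\le\delta$, with two blocks;*
- *(b) $|n^6\ell_{ij}-\Delta^{C_4}_{ij}|\le\delta$, with two blocks;*
- *(c) $|n^5\ell_{ij}-P_{ij}|\le\delta$, with one block.*

For $\delta<1/2$, rounding returns the exact integer. Additional blocks can be set to the identity. The theorem therefore applies to the four-block model with $d=128$, $H=8$ and $f=512$ trained by Anonymous (2026). The proof is in Appendix B.

### 3.3 Scaling and rounding are necessary

Logits of a fixed network are bounded, so a factor of order $n^2$ is clearly needed. The true threshold is one power higher.

**Theorem 2 (Optimality of the readout).**

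- *(a) Fix a Pairformer of any depth and width, and real sequences $g(n),c(n)$. Suppose that $|g(n)\ell_{ij}+c(n)-P_{ij}|=o(n^2)$ uniformly over nonedges of graphs of order $n$. Then $\liminf_n|g(n)|/n^3>0$.*
- *(b) For every choice of depth and widths there is an $n_0$ with the following property. At each order $n\ge n_0$, no parameter setting and constants $g,c$ give $g\ell_{ij}+c=P_{ij}$ on all graphs of that order. The same holds for $\Delta^{C_4}$.*

By (b), the literal equality in Proposition 1 of Anonymous (2026) forces the architecture to grow with $N$. This growth can be confined to a single feedforward layer.

**Proposition 3 (Literal equality with one block).** *For every $N\ge2$, a one-block Pairformer with $d=32$, $H=8$ and $f$ depending on $N$ satisfies $\ell_{ij}=P_{ij}$ on all graphs with $2\le n\le N$. The same holds for $\Delta^{C_4}$.*

One block is the minimum, since without any block the logit depends only on $A_{ij}$. Both results are proved in Appendix C.

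### 3.4 Other constraint families

The *hereditary treewidth* $\operatorname{htw}(F)$ is the largest treewidth of a loopless homomorphic image of $F$. Call $L_F$ *thin* if $\operatorname{htw}(F)\le2$, and call $L_{r,s}$ *thin* if $r,s\le3$.

**Theorem 4 (Classification).** *Let $\Delta$ be the flip cost of $L_F$ or $L_{r,s}$.*

- *(a) If the objective is thin, there is an integer $p$ such that, for every $\delta>0$, a single Pairformer satisfies $|n^p\ell_{ij}-\Delta_{ij}|\le\delta$ on all graphs of all orders.*
- *(b) Otherwise there are two graphs of equal order, with one edge marked in each, such that the marked edges have different flip costs but equal logits under every Pairformer.*

Part (a) covers $C_3,\dots,C_7$ and every $K_{2,m}$. Part (b) covers longer cycles, $K_4$ and $K_{3,3}$. The proof is in Appendix D.

## 4 Conclusion and Limitations

Triangle attention can share the $C_4$ move computation across all graph orders at a width already used in practice. Among forbidden-subgraph and Ramsey objectives, every move cost that can be represented order by order can also be recovered by one network.

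**Limitations.** These are representation results. The constructions rely on small signals and cancellation between heads, and we do not claim that training finds them. The scaling exponent is sharp for the path count. For the flip cost, Theorems 1(b) and 2(a) place it between 5 and 6. In Theorem 4(a), the widths may depend on the objective and on $\delta$.

## A Specification of the Pairformer

### A.1 Blocks and readout

We use the model in Appendix A of Anonymous (2026), at a fixed time and without dropout. The initial state $Z_{ij}\in\mathbb R^d$ is one of two learned vectors, selected by $A_{ij}$. Diagonal states are zero initially and are reset to zero after every update. Layer normalization is

$$\mathrm{LN}(z)=\gamma\odot\frac{\tilde z}{\sqrt{|\tilde z|^2/d+\epsilon}}+\beta,$$

where $\tilde z$ is $z$ minus its coordinate mean and $\epsilon>0$ is fixed.

A *row pass* sets $U=\mathrm{LN}(Z)$ and computes, in each head,

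$$\sum_{k=1}^n\operatorname{softmax}_k\!\Big(\langle W_QU_{ij},W_KU_{ik}\rangle/\sqrt{d_h}+w_B^{\mathsf T}U_{jk}\Big)W_VU_{ik}.$$

The concatenated outputs are multiplied coordinatewise by the sigmoid gate $\sigma(W_GU_{ij}+b_G)$, mapped affinely and added to $Z_{ij}$. A *column pass* reads keys and values at $(k,j)$ and the bias at $(k,i)$ instead.

A block applies a row pass, a column pass, a residual one-hidden-layer ReLU network on $\mathrm{LN}(Z_{ij})$, and finally the symmetrization $Z_{ij}\leftarrow(Z_{ij}+Z_{ji})/2$. Logits are affine in the normalized final state.

### A.2 Registers

Let $I$ be the identity, $J$ the all-ones matrix and $\bar A=J-I-A$. Choose orthonormal vectors $u_0,u_1,\dots$ orthogonal to the all-ones vector. Our constructions keep off-diagonal states in the form

$$Z_{ij}=A_{ij}u_1+\bar A_{ij}u_2+\sum_{m\ge1}x^m_{ij}u_{m+2}.$$

We call the $x^m$ *registers*. There are $d-4$ of them, and they start at zero. In every normalization take $\gamma=\sqrt{1/d+\epsilon}\,\mathbf 1$ and $\beta=u_0$. Then

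$$\mathrm{LN}(Z_{ij})=\lambda_{ij}Z_{ij}+u_0,\qquad \lambda_{ij}=\Big(1+\frac{|x_{ij}|^2}{1+d\epsilon}\Big)^{-1/2},\qquad 0\le1-\lambda_{ij}\le|x_{ij}|^2.\tag{3}$$

Linear projections can therefore read any combination of $1,\lambda A,\lambda\bar A$ and the $\lambda x^m$. All except the first vanish on the diagonal.

A *slot* is one value coordinate of a head. In a row pass, a slot can add to each register any multiple of

$$\sigma(g_{ij})\sum_k\operatorname{softmax}_k(q_{ij}\kappa_{ik}+b_{jk})\,v_{ik},$$

for readable $g,q,\kappa,b,v$. Slots of one head share their scores but have separate gates and values.

## B Path Counts at Every Order

### B.1 Creating signals that decay with the order

**Lemma 5.** *Let $\tau>0$. With $m$ heads of four slots, the first row pass can write finitely many registers of the form*

$$p_1(1/n)+p_2(1/n)A_{ij}+p_3(1/n)d_i+p_4(1/n)A_{ij}d_i,$$

*each with error at most $\tau n^{-m}$. Here the $p_a$ are polynomials of degree at most $m$ without constant term. With three further heads it can write $(d_i+(A^2)_{ij})/(n+d_j)^2$ with error at most $\tau n^{-3}$.*

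**Proof.** For small $a>0$, put $a_h=ha$ and $R(z)=\prod_{h=1}^m(z+a_h)$. For $1\le e\le m$, write $R=z^eS+T$ with $\deg T<e$. The coefficients of $T$ are $O(a)$, so for $z\ge1$

$$z^{-e}-\frac{S(z)}{R(z)}=\frac{T(z)}{z^eR(z)}=O(az^{-m-1}).\tag{4}$$

By partial fractions, $S/R$ is a linear combination of the functions $1/(z+a_h)$.

In the first pass $\lambda=1$, so $I=J-A-\bar A$ is readable. Give head $h$ the score $\log(1+a_h)I_{ik}$. The values $I/(1+a_h)$ and $A$ produce $1/(n+a_h)$ and $d_i/(n+a_h)$. Use each value with the two gates $\sigma(0)=1/2$ and $\sigma(A_{ij}\log3)=1/2+A_{ij}/4$. Equation (4) with $z=n$ and small $a$ proves the first claim.

For the second claim, use the value $A$ and the score

$$\log(1+a_h2^{-A_{ij}})I_{ik}+(\log2)A_{jk}.$$

The output is $(d_i+(A^2)_{ij})/(n+d_j+a_h)$. Apply (4) with $m=3$, $e=2$ and $z=n+d_j$. □

### B.2 Attention on small signals

Suppose all registers are $O(t)$, where $0<t\le1$. Throughout this appendix, implied constants are absolute. By (3), $\lambda=1+O(t^2)$. Write $\mathbb E$ and $\operatorname{Cov}$ for mean and covariance over a uniform vertex $k$. For a register $x$, a row pass can compute each of

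$$\mathbb E\,x_{ik},\qquad x_{ij}\,d_i/n,\qquad \operatorname{Cov}(A_{ik},x_{jk})\tag{5}$$

with error $O(t^3)$. A column pass computes $\mathbb E\,x_{kj}$, $x_{ij}d_j/n$ and $\operatorname{Cov}(A_{kj},x_{ki})$ in the same way.

The first quantity uses one slot of a head with zero scores. The second uses two such slots with value $\lambda A$, together with $\sigma(2x)-\sigma(-2x)=x+O(x^3)$. For the third, put

$$\psi(s)=\sum_k\operatorname{softmax}_k(sb_k)v_k,\qquad b_k=(\lambda x)_{jk},\quad v_k=(\lambda A)_{ik}.$$

The derivatives of $\psi$ are joint cumulants of $v$ and $b$ under the softmax weights. Hence $\psi'(0)=\operatorname{Cov}(v,b)$ and $|\psi'''|=O(\|v\|_\infty\|b\|_\infty^3)$, independently of $n$. Two heads give $(\psi(1)-\psi(-1))/2=\psi'(0)+O(t^3)$.

### B.3 Proof of Theorem 1

Put $B=A^2-\operatorname{diag}(d_1,\dots,d_n)$ and

$$s_i=\sum_kB_{ik}=\sum_kA_{ik}(d_k-1).$$

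Since $(AB)_{ij}=(A^3)_{ij}-A_{ij}d_j$, equation (2) shows that both

$$(AB)_{ij}-A_{ij}(d_i-1)\quad\text{and}\quad(BA)_{ij}-A_{ij}(d_i-1)\tag{6}$$

have symmetric part $P$ off the diagonal. Let $\eta>0$ be a small constant.

**Proof of (a) and (b).** Set $t=\eta w$, where

$$(w,w_0)=(n^{-1},0)\ \text{ in (a)},\qquad (w,w_0)=\big((M+1)n^{-4},\,n^{-6}\big)\ \text{ in (b)}.$$

In (b), $w$ is a polynomial of degree four in $1/n$, and $n^{-2}/4\le w\le n^{-2}/2$. All register values below are $O(t)$ and are stated up to $O(t^3)$.

*First row pass.* Lemma 5 with $m=6$ and $\tau=\eta^3$ writes

$$x^1=tA_{ij},\qquad x^2=td_i/n,\qquad y=-tA_{ij}(d_i-1)/n^2-\eta w_0.$$

*First column pass.* Using (5), write

$$x^3=\operatorname{Cov}(A_{kj},x^1_{ki})+x^2_{ij}d_j/n=tB_{ij}/n.$$

The first feedforward update is zero. Symmetrization preserves this value of $x^3$ and replaces $y$ by its symmetric part.

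*Second row pass.* Write $x^4=\mathbb E\,x^3_{ik}=ts_i/n^2$, and add to $y$ the quantity

$$\operatorname{Cov}(A_{ik},x^3_{jk})=t(AB)_{ij}/n^2-td_is_j/n^3.$$

*Second column pass.* Add $x^4_{ij}d_j/n=ts_id_j/n^3$ to $y$.

The expression $s_id_j-d_is_j$ is antisymmetric. By (6), the symmetric part of $y$ is now $tP_{ij}/n^2-\eta w_0$.

In (a), the second feedforward update is zero. In (b), for $\eta$ small enough that $|y|\le1$, two hidden units compute

$$\mathrm{ReLU}(\lambda y-\lambda\bar A)-\mathrm{ReLU}(-\lambda y-\lambda\bar A)=\lambda Ay$$

at each pair. Subtracting twice this quantity replaces $y_{ij}$ by $(1-2A_{ij})y_{ij}+O(t^3)$.

After symmetrization, read $\ell=\lambda y/\eta$. The error is $O(t^3/\eta)=O(\eta^2w^3)$. Thus $n^3\ell=P+O(\eta^2)$ in (a), and $n^6\ell=\Delta^{C_4}+O(\eta^2)$ in (b). No pass uses more than six heads or four slots per head. Taking $\eta$ small proves both claims.

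**Proof of (c).** Let $t=\eta/n$ and $\rho_i=1+d_i/n$. Lemma 5, with $5+3$ heads and $\tau=\eta^5$, writes

$$x^1=t,\qquad x^2=\frac{td_i}n,\qquad x^3=\frac{tA_{ij}(d_i-1)}n,\qquad x^4=\frac{t(d_i+B_{ij})}{n\rho_j^2}$$

up to $O(t^3)$, and $y=-t^3A_{ij}(d_i-1)/n^2$ up to $O(t^5)$. Note that $x^1_{ij}+x^2_{ij}=t\rho_i$ and $\rho_i^2x^4_{ki}-x^2_{ki}=tB_{ki}/n$, up to $O(t^3)$.

Since $\sigma''(1)\ne0$ and

$$\sigma(1+x)+\sigma(1-x)-2\sigma(1)=\sigma''(1)x^2+O(x^4),$$

three slots multiply the output of a head by the square of a sum of registers. By polarization, four slots multiply it by a product of two registers. With five heads, the column pass can therefore add to $y$, up to $O(t^5)$,

$$(x^1_{ij}+x^2_{ij})^2\operatorname{Cov}(A_{kj},x^4_{ki})-(x^1_{ij})^2\operatorname{Cov}(A_{kj},x^2_{ki})+x^1_{ij}x^2_{ij}\,\mathbb E\,x^3_{kj}.$$

This equals

$$t^3\Big(\frac{(BA)_{ij}}{n^2}-\frac{s_id_j}{n^3}+\frac{d_is_j}{n^3}\Big)+O(t^5).$$

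Set the feedforward update to zero. By (6), symmetrization leaves $y=t^3P/n^2+O(t^5)$. The readout $\ell=\lambda y/\eta^3$ satisfies $n^5\ell=P+O(\eta^2)$. □

## C Limits of the Scalar Readout

### C.1 A family with a continuous parameter

Take a clique on $n-1$ vertices, split into sets $X$ and $Y$ with $|X|=a$. Add a vertex $u$ adjacent to exactly $X$, and fix $v\in Y$. The pair $uv$ is a nonedge with $P_{uv}=a(n-3)$.

By equivariance, the state of an off-diagonal pair $(i,j)$ depends only on which of $\{u\},X,Y$ contain $i$ and $j$. Put $x=a/n$ and $h=1/n$. The sums in an attention head split into the following groups of equal terms:

- $k=i$, $k=j$ and, if $u\notin\{i,j\}$, $k=u$, each of relative size $h$;
- $k\in X\setminus\{i,j\}$, of relative size $x-|X\cap\{i,j\}|\,h$;
- $k\in Y\setminus\{i,j\}$, of relative size $1-x-(1+|Y\cap\{i,j\}|)\,h$.

On the rectangle $\mathcal D=[1/3,2/3]\times[0,1/12]$, these weights are nonnegative and sum to one. Running the network with them defines a function $\Phi_\theta(x,h)$ on all of $\mathcal D$. Here $\theta$ lists the parameters, including the two initial vectors. Whenever $(a/n,1/n)\in\mathcal D$,

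$$\ell_{uv}=\Phi_\theta(a/n,1/n).$$

All denominators are positive, so $\Phi_\theta$ is a composition of smooth maps and ReLUs. It is therefore Lipschitz on $\mathcal D$.

**Lemma 6.** *For fixed $\theta$ and $h\in[0,1/12]$, the function $\Phi_\theta(\cdot,h)$ does not agree with a nonconstant affine function on any open interval.*

**Proof.** Start with any open interval. We show by induction over the updates that, after shrinking it, every state agrees on it with a quotient of functions that are real-analytic on all of $\mathbb R$. The initial states are constant.

Write a centered state as $\tilde z=y/w$, with $y$ vector-valued and $w\not\equiv0$. The common real zeros of $y$ and $w$ form a closed discrete set. Dividing by a real Weierstrass product, we may assume there are none. Shrink the interval, and change both signs if necessary, so that $w>0$ on it. There,

$$\frac{\tilde z}{\sqrt{|\tilde z|^2/d+\epsilon}}=\frac{y}{\sqrt{|y|^2/d+\epsilon w^2}}.$$

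The right side is analytic on $\mathbb R$ and has norm at most $\sqrt d$. Thus every normalized state has a *bounded* analytic extension to $\mathbb R$.

It follows that gates, attention numerators and attention denominators have analytic extensions. The denominators are positive on the interval, so they are not identically zero. Each ReLU input also has an analytic extension. On a subinterval it has constant sign or vanishes identically, so the ReLU acts there as the identity or as zero. Sums and products preserve quotients, which completes the induction.

The logit is affine in a normalized state. On a subinterval it therefore agrees with a bounded analytic function on $\mathbb R$. If it were nonconstant and affine there, the identity theorem would make that function unbounded. □

### C.2 Proof of Theorem 2

**Proof of (a).** Put $\varphi=\Phi_\theta(\cdot,0)$ and $g_n=g(n)/n^2$. Given $x\in[1/3,2/3]$, choose $a/n$ in this interval within $1/n$ of $x$. Then $\ell_{uv}=\varphi(x)+O(1/n)$ and $P_{uv}/n^2=x+O(1/n)$. Apply the hypothesis at $x$ and at $1/3$, and subtract:

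$$g_n\big(\varphi(x)-\varphi(1/3)\big)=x-1/3+o(1)+O(|g_n|/n).$$

Suppose $g_n/n\to0$ along a subsequence. Taking $x=2/3$ shows that $\varphi(2/3)\neq\varphi(1/3)$ and that $g_n$ has a finite nonzero limit along it. Taking general $x$ then shows that $\varphi$ is nonconstant and affine. This contradicts Lemma 6.

**Proof of (b).** Fix the architecture. The sets

$$\{x\in[1/3,2/3]:g'\Phi_\theta(x,h)+c'=x\},$$

indexed by $(\theta,h,g',c')$, form a definable family in the real field with exponentiation. This structure is o-minimal (Wilkie, 1996). In an o-minimal structure, the members of a definable family of subsets of $\mathbb R$ are unions of a uniformly bounded number of points and intervals (van den Dries, 1998, Chapter 3). Lemma 6 excludes intervals, so our sets have uniformly bounded size.

Equality at order $n\ge12$, divided by $n(n-3)$, would place every $a/n\in[1/3,2/3]$ in one such set. This is impossible for large $n$. The claim for the flip cost follows from $\Delta^{C_4}_{uv}=(M+1)P_{uv}-1$. □

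### C.3 Proof of Proposition 3

Using the biases $0$ and $(\log2)A_{jk}$, the row pass writes $\eta/n$, $\eta X^1$ and $\eta X^2$, where

$$X^1_{ij}=\frac{d_i+(A^2)_{ij}}{n+d_j},\qquad X^2_{ij}=\frac{d_i}n.$$

The column pass writes $\eta\,\mathbb E(\lambda A)_{kj}$. It also averages the two normalized registers $\lambda\eta X^1$ and $\lambda\eta X^2$ under each of the biases $0$ and $(\log2)(\lambda A)_{ki}$. As $\eta\to0$, all registers divided by $\eta$ converge, and the limits include

$$\frac1n,\quad\frac{d_i}n,\quad\frac{d_j}n,\quad\frac1n\sum_{k\ne j}X^m_{kj},\quad\frac1{n+d_i}\sum_{k\ne j}(1+A_{ik})X^m_{kj}\qquad(m=1,2).$$

For $k\ne j$ we have $B_{kj}=(n+d_j)X^1_{kj}-nX^2_{kj}$. Hence the limits and $A_{ij}$ determine $n$ and $P_{ij}=(AB)_{ij}-A_{ij}(d_i-1)$, and thus also $\Delta^{C_4}_{ij}$.

There are finitely many marked graphs of order at most $N$. For small $\eta>0$, different target values therefore have different states. The normalized state determines the state, because $\lambda=\lambda A_{ij}+\lambda\bar A_{ij}$ is readable.

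A one-hidden-layer ReLU network interpolates any map on a finite set. Use it to clear the registers and write a single register $y$ with $\lambda y=\text{target}/C$, where $C$ exceeds all absolute target values. Such a $y$ exists because the range of $y\mapsto\lambda y$ contains $[-1,1]$. The resulting state is symmetric, and $\ell=C\lambda y$ equals the target. □

## D General Constraint Families

### D.1 Contractions in one pass

Let $t=\eta n^{-\omega}$, where $\omega\ge2$ is an integer. Let $X$ assign a matrix to each graph equivariantly. A register *holds* $X$ if, off the diagonal, it equals

$$t^e\big(X_{ij}+O(tn^c)\big),\qquad\text{with }X_{ij}=O(n^c)\text{ and an integer }e\ge1.$$

The exponents and implied constants may depend on the computation, but not on $\omega$, $\eta$ or the graph. We allow $c$ to increase from step to step. All claims are made for sufficiently large $\omega$ and small $\eta$, with as many heads and registers as needed. The bound in (3) does not depend on the width.

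Define $\nu=1/(n-2)$ for $n\ge3$, and $\nu=0$ for $n=2$. The first row pass can hold $1$, $n$, $A$ and $\nu$, each with $e=1$. The first three follow from Lemma 5 with $m\ge2\omega$ and $\tau=\eta^2$.

For $\nu$, extend $h/(1-2h)$ continuously from $[0,1/3]$ to $[0,1/2]$, with value zero at $1/2$. Subtract its Taylor polynomial of degree $\omega-1$ at zero, and divide by $h^\omega$. The result is continuous, so a polynomial approximates it uniformly within $\eta$. This gives a polynomial $p$ with $|p(1/n)-\nu|\le t$ for all $n\geq2$. Apply Lemma 5 to $t\,p(1/n)$, enlarging $m$ as needed.

The first column pass and all feedforward updates in this appendix are zero.

**Lemma 7.** *Suppose the state holds a finite family $\mathcal F$ that includes the functions above, each regarded as a matrix with zero diagonal. A row pass can additionally hold any finite collection of linear combinations of*

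$$\Pi_{ij},\qquad\Pi_{ij}\sum_kQ_{ik}R_{jk},\qquad\Pi_{ij}\sum_kQ_{ik}R_{ik},$$

*where $Q,R\in\mathcal F$ and $\Pi$ is an entrywise product of members of $\mathcal F$. A column pass can do the same with $\sum_kQ_{kj}R_{ki}$ and $\sum_kQ_{kj}R_{kj}$.*

**Proof.** Let $g_1,\dots,g_m$ be the normalized registers of the factors of $\Pi$ at $(i,j)$. Let $v_k$ be that of $Q$ at $(i,k)$. Let $b^1_k,\dots,b^p_k$, with $0\le p\le2$, be normalized registers, each read as a key at $(i,k)$ or as a bias at $(j,k)$. Choose $\beta_0$ with $\sigma^{(m)}(\beta_0)\ne0$. For each $(s,s')\in\{0,1\}^{m+p}$, one slot computes

$$\sigma\Big(\beta_0+\sum_as_ag_a\Big)\sum_k\operatorname{softmax}_k\Big(\sum_as'_ab^a_k\Big)v_k.$$

The alternating sum over these corners is the integral over the unit cube of the mixed derivative

$$\sigma^{(m)}\Big(\beta_0+\sum_as_ag_a\Big)\,g_1\cdots g_m\,\kappa_{s'}(v,b^1,\dots,b^p).$$

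Here $\kappa_{s'}$ is the mean, covariance or third mixed central moment under the softmax weights, for $p=0,1,2$ respectively.

Every register is $O(tn^c)$. Hence $\lambda=1+O(tn^c)$, the softmax weights are $(1+O(tn^c))/n$, and the first factor is $\sigma^{(m)}(\beta_0)+O(tn^c)$. After division by $\sigma^{(m)}(\beta_0)$, the alternating sum thus holds $\Pi$ times the corresponding cumulant $\kappa$ of the held functions under uniform $k$. Using the constant value $1$ with $p=0$ gives $\Pi$ alone. Padding $\Pi$ with the held function $1$ raises $e$ by one, so terms can be brought to a common exponent and added.

It remains to express sums through cumulants. Let $R_k$ denote $R_{ik}$ or $R_{jk}$, and put $z=i$ or $z=j$ accordingly, so that $R_z=0$. Reading the held function $1$ in the same position gives $W_k=1-I_{zk}$. Since $W_k-\mathbb EW=1/n-I_{zk}$,

$$D(Q):=n\kappa(Q,R,W)-\kappa(Q,R)=(Q_{iz}-\mathbb EQ)\,\mathbb ER.$$

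If $z=i$, then $\mathbb EQ\,\mathbb ER=-D(Q)$. If $z=j$, then $D(1)=\mathbb ER/n$, so $\mathbb EQ\,\mathbb ER=nQ_{ij}D(1)-D(Q)$. In both cases

$$\sum_kQ_{ik}R_k=n\big(\kappa(Q,R)+\mathbb EQ\,\mathbb ER\big)$$

is a combination of terms already obtained. □

### D.2 Computing through symmetrization

Let $\mathcal S$ consist of the symmetric equivariant matrix functions $B$, with arbitrary diagonal, for which both $B_{ij}$ and $\hat B_{ij}=B_{ii}+B_{jj}$ can be held at the end of a block. Symmetric functions stay held under symmetrization. Finitely many members of $\mathcal S$ can therefore be held together, by running their blocks in succession on separate registers.

Let $\mathcal A$ be the span of all matrix products of members of $\mathcal S$. Write $\circ$ for the entrywise product.

**Lemma 8.** *$\mathcal S$ is a vector space that contains $A,I,J$ and is closed under $\circ$. For every $T\in\mathcal A$, we have $T+T^{\mathsf T}\in\mathcal S$.*

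In particular, symmetric members of $\mathcal A$ lie in $\mathcal S$, and so does the diagonal part of every member of $\mathcal A$.

**Proof.** Linearity and the membership of $A,I,J$ follow from Lemma 7.

*Diagonal entries.* For a symmetric held $Q$, a row pass can compute the off-diagonal row sums at both $i$ and $j$. It does so by contracting $Q$ with the held function $1$, and adding $Q_{ij}$ in the second case. For $B\in\mathcal S$,

$$B_{ii}=\tfrac12\Big(\hat B_{ij}+\nu\sum_{k\ne i}\hat B_{ik}-\nu\sum_{k\ne j}\hat B_{jk}\Big).$$

This also holds for $n=2$, where equivariance gives $B_{11}=B_{22}$. A row pass can thus write $B_{ii}$ or $B_{jj}$ at $(i,j)$, multiplied by any held function.

*Entrywise products.* A row pass writes $B_{ii},B_{jj},C_{ii},C_{jj}$. The column pass then writes $B_{ij}C_{ij}$ and $B_{ii}C_{ii}+B_{jj}C_{jj}$. Hence $B\circ C\in\mathcal S$.

*Four factors.* Suppose $B,C,D,E\in\mathcal S$ are held, together with $B\circ C$ and $D\circ E$. Put $X=CB$ and $Y=DE$. We have

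$$X_{ij}=\sum_{k\ne i,j}C_{ik}B_{jk}+C_{ii}B_{ij}+C_{ij}B_{jj},\qquad X_{ii}=\sum_k(B\circ C)_{ik},$$

and similar formulas for $X^{\mathsf T}$ and $Y$. A row pass can therefore write $X_{ij},X_{ji},Y_{ij},X_{ii},X_{jj},Y_{jj}$. For $T=X^{\mathsf T}Y=BCDE$, the column pass writes

$$T_{ij}=\sum_{k\ne i,j}X_{ki}Y_{kj}+X_{ii}Y_{ij}+X_{ji}Y_{jj},\qquad T_{jj}=\sum_{k\ne j}X_{kj}Y_{kj}+X_{jj}Y_{jj}.$$

Symmetrizing these two registers shows that $BCDE+EDCB\in\mathcal S$.

*Longer products.* We follow Cohn's argument. Let $\mathcal S^m$ be the span of products of $m$ members of $\mathcal S$. These spaces are nested because $I\in\mathcal S$. Since $BC+CB\in\mathcal S$, swapping adjacent factors of $BCDE$ changes its sign modulo $\mathcal S^3$. Reversal takes six swaps, so

$$2BCDE\equiv BCDE+EDCB\equiv0\pmod{\mathcal S^3}.$$

Thus $\mathcal S^4=\mathcal S^3$, and hence $\mathcal A=\mathcal S^3$. The four-factor case now covers all of $\mathcal A$. □

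### D.3 Patterns of hereditary treewidth two

By Arvind et al. (2020, Lemma 3.4), $\operatorname{htw}(F)\le2$ exactly when $F$ has no four disjoint vertex sets that are pairwise joined by edges. We also call such graphs thin. The property is preserved by taking subgraphs and by identifying vertices, and hence by taking minors.

**Lemma 9.** *Let $F$ be thin.*

- *(i) For each edge $uv$, the matrix whose $(i,j)$ entry counts homomorphisms $F-uv\to G$ with $u\mapsto i$ and $v\mapsto j$ lies in $\mathcal A$.*
- *(ii) For each vertex $u$, the diagonal matrix whose $(i,i)$ entry counts homomorphisms $F\to G$ with $u\mapsto i$ lies in $\mathcal S$.*

**Proof.** We use induction on $|V(F)|$. An *$xy$-branch* is a component $C$ of $F-\{x,y\}$ adjacent to both $x$ and $y$. Let $h_C(i,j)$ count the maps $C\to V(G)$ that, together with $x\mapsto i$ and $y\mapsto j$, preserve all edges meeting $C$.

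*Step 1: if $F-C$ contains two internally disjoint $x$–$y$ paths, then $h_C$ is symmetric.*

Contract these paths to a triangle $xyw$. If $x$ and $y$ have the same unique neighbor in $C$, then $h_C=ADA$ with $D$ diagonal, which is symmetric.

Otherwise choose distinct vertices $c,c'\in C$ adjacent to $x$ and $y$ respectively. Let $p$ follow $c$ on a $c$–$c'$ path in $C$. If $p\ne c'$, the sets

$$\{x\},\ \{y\},\ \{c,c'\},\ \{w,p\}$$

contradict thinness. Hence $p=c'$. If $c$ has a neighbor $q\notin\{x,c'\}$, possibly $q=y$, the sets

$$\{x\},\ \{c\},\ \{y,q\},\ \{w,c'\}$$

contradict thinness. In the same way, $c'$ has no neighbor outside $\{y,c\}$. The branch is therefore the path $xcc'y$, and $h_C=A^3$.

*Step 2: if $F-C$ contains an $x$–$y$ path, then $h_C\in\mathcal A$.*

We use a second induction, on $|C|$. Some $z\in C$ lies on every $x$–$y$ path through $C$. Otherwise Menger's theorem gives two internally disjoint such paths. A connection between their interiors within $C$, together with the outside path, would then form a $K_4$ minor.

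Each component of $C-z$ is adjacent to $z$ and to at most one of $x,y$. Consequently

$$h_C=h_1Dh_2.$$

Here $D$ is the diagonal matrix of rooted counts for $z$ together with the components attached only to $z$. It lies in $\mathcal S$ by (ii) for a smaller graph. The matrix $h_1$ is the entrywise product of the matrices of the $xz$-branches inside $C$, and of $A$ if $xz$ is an edge. The matrix $h_2$ is defined likewise for $z,y$. Both products have at least one factor.

The outside path, followed by a path through a factor of $h_2$, joins $x$ to $z$ and avoids all branches of $h_1$. By the second induction, every factor of $h_1$ lies in $\mathcal A$. If there is only one factor, then $h_1\in\mathcal A$. If there are several, each branch has a second outside path through another factor. By Step 1 all factors are then symmetric, and Lemma 8 gives $h_1\in\mathcal S$. The same argument applies to $h_2$, so $h_C\in\mathcal A$.

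*Step 3: conclusion.*

The matrix in (i) is $h=D_uh'D_v$, where $h'$ is the entrywise product over all $uv$-branches, or $J$ if there are none. The diagonal matrix $D_u$ accounts for the components of $F-\{u,v\}$ not adjacent to $v$. The diagonal matrix $D_v$ accounts for those adjacent only to $v$. Both lie in $\mathcal S$ by induction.

The edge $uv$ is an outside path for every branch, so Step 2 applies to each. If there are several branches, Step 1 makes all of them symmetric. In every case $h'\in\mathcal A$, which proves (i).

If $u$ has a neighbor $v$, the matrix in (ii) is the diagonal part of $hA$. If $F$ is a single vertex, it is $I$. If $u$ is isolated in a larger graph, it is the diagonal part of $JDJ$, where $D$ is a matrix from (ii) for $F-u$. □

### D.4 Proof of Theorem 4

**Proof of (a).** Let $F$ be thin. For $i\ne j$,

$$P^F_{ij}=\frac1{|\operatorname{Aut}F|}\sum_{(u,v):\,uv\in E(F)}\operatorname{inj}(F-uv;\ u\mapsto i,\ v\mapsto j),$$

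where $\operatorname{inj}$ counts injective homomorphisms into $G$. Möbius inversion over the partitions $\pi$ of $V(F)$ expresses each summand as a linear combination of rooted homomorphism counts of $(F-uv)/\pi$.

Partitions that create a loop or identify $u$ with $v$ contribute zero. For every other partition, $F'=F/\pi$ is thin, and $(F-uv)/\pi$ is either $F'-uv$ or $F'$. Its matrix is accordingly $h$ or $A\circ h$, with $h\in\mathcal A$ by Lemma 9. The two orientations of $uv$ together contribute $h+h^{\mathsf T}$ or $A\circ(h+h^{\mathsf T})$. Both lie in $\mathcal S$, so $P^F$ can be held.

By (1), $\Delta^F$ is a polynomial in the held functions $1,n,A,P^F$. Lemma 7 therefore lets the state hold $\Delta^F$. For $r,s\le3$, the Ramsey flip cost is

$$(1-2A_{ij})\big(P^{K_r}_{ij}(G)-P^{K_s}_{ij}(\overline G)\big).$$

The two counts are entries of $J$, $A^2$ or $\bar A^2$, so this cost can be held as well.

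In both cases some register is $y=t^e(\Delta+O(tn^c))$. Reading $\ell=\lambda y/\eta^e$ gives

$$n^{\omega e}\ell=\Delta+O(\eta n^{c-\omega}).$$

The exponents $c$ and $e$ do not depend on $\omega$ or $\eta$. Fix a sufficiently large $\omega\ge c$, put $p=\omega e$, and take $\eta$ small.

**Proof of (b).** The 2-WL test starts from the three colors diagonal, edge and nonedge. It refines the color of $(i,j)$ by the multiset, over $k$, of the pairs of colors of $(i,k)$ and $(k,j)$. In every round, the color of a pair determines that of its reverse. By induction over the updates, two pairs whose colors agree in all rounds have equal logits under every Pairformer.

Put $\Gamma(G)=-\sum_{ij\in E(G)}\Delta_{ij}$. It suffices to find 2-WL-equivalent graphs with different values of $\Gamma$. A color-preserving bijection of their ordered edges then matches two edges with different costs.

For $L_F$ we have $\Gamma=(M+1)|E(F)|N_F-|E(G)|$. Order and edge count are 2-WL invariant. The count $N_F$ is not when $\operatorname{htw}(F)>2$ (Neuen, 2024, Theorem 1.3).

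For $L_{r,s}$, inclusion–exclusion gives $N_{K_s}(\overline G)=\sum_F(-1)^{|E(F)|}N_F(G)$, summed over isomorphism classes of graphs on $s$ vertices. Hence

$$\Gamma=\binom r2N_{K_r}+\sum_F(-1)^{|E(F)|}|E(F)|\,N_F.$$

Each $N_F$ equals $\hom(F,\cdot)/|\operatorname{Aut}F|$ plus a combination of homomorphism counts from graphs with fewer vertices. Let $m=\max(r,s)\ge4$. If $r\ne s$ or $r=s=4$, the coefficient of $\hom(K_m,\cdot)$ in $\Gamma$ is nonzero. If $r=s\ge5$, the coefficient for $K_m$ minus an edge is nonzero. In each case the graph contains $K_4$.

A linear combination of homomorphism counts from pairwise nonisomorphic graphs is 2-WL invariant only if every graph with a nonzero coefficient has treewidth at most two (Neuen, 2024, Theorems 1.2 and 5.1 with Lemma 5.5; Lanzinger & Barceló, 2024). Thus $\Gamma$ is not invariant. □
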